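# THE VALUE OF ONE MORE CANDIDATE: SHARP CONTRACTION FOR IMPORTANCE RESAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling importance resampling (SIR) approximates a target, such as the power distribution of a language model, by selecting one of $N$ independent candidates. Anonymous (2026) proves that each added candidate strictly reduces the error on a finite response space, but gives no general lower bound on the reduction. We prove a sharp one. Take any distribution whose density relative to the proposal is at most $K$. In every $f$-divergence, the next candidate removes at least a fraction $1/(N+K)$ of SIR's excess error over that distribution. This holds on arbitrary spaces for all positive integrable weights, and the fraction is optimal for every $N$ and $K>1$. When the weights have finite variance, we also show that the reciprocal of the total variation error grows by a fixed, optimal amount per candidate. Rare immediate stopping is extremal for both inequalities. Finally, we show that Power-SMC has no such guarantee.

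## 1 INTRODUCTION

Power sampling improves the reasoning of a base language model by sharpening its distribution over complete responses (Karan & Du, 2026). The sharpened distribution is expensive to sample, so implementations generate several responses or prefixes and choose among them (Azizi et al., 2026). The number of candidates then controls both cost and fidelity.

Anonymous (2026) studies this tradeoff for SIR. Their main theorem states that, on a finite space with nonconstant weights, the total variation (TV) distance to the target strictly decreases with the number of candidates. Their proof also covers differentiable, strictly convex $f$-divergences. They deduce that failures favored by the weights become more frequent as the pool grows.

This leaves open how much one more candidate achieves. Convergence rates do not settle the question, because an error that lies below a decreasing bound may still be almost constant from one step to the next. A useful answer should also apply when the largest importance weight is enormous, as it can be for long responses.

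We answer the question by comparing SIR with samplers of every budget at once. The paper contains three results.

- **Contraction in every divergence.** Adding a candidate is at least as good as switching, with probability $1/(N+K)$, to the best distribution with sampling budget $K$. The constant is optimal (Section 5.1).
- **Growth of the reciprocal error.** Under a second moment condition, each candidate increases $1/\mathsf{TV}$ by an explicit amount independent of $N$. This constant is also optimal (Section 5.2).
- **Consequences for power sampling.** We bound from below the growth of immediate stopping under SIR (Section 5.3). We also give a model on which Power-SMC is exact with two particles and biased with three (Section 6).

## 2 RELATED WORK

**Error of importance resampling.** Skare et al. (2003) and Deligiannidis et al. (2024) identify the leading bias term, and Agapiou et al. (2017) give an $O(1/N)$ bound under a second moment condition. Verdun et al. (2025) bound the output density from below by Jensen's inequality and deduce a KL bound. Their density bound also implies the TV estimates obtained by iterating Corollary 2(b) or Theorem 3 from $N=1$. It does not compare two consecutive pool sizes in general.

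The closest work is Anonymous (2026). We use their decreasing density ratio, their pairing of candidates, and their reduction of divergences to weight tails. Our new ingredient is a sharp lower bound on the movement of each tail (Lemma 8).

**Other selection rules.** Kurennoy et al. (2026) and Shin et al. (2026) show that independence Metropolis–Hastings, or equivalently the uniform race, is at least as accurate as SIR in every $f$-divergence. Shin et al. also bound its TV error by the best guarantee for clipped rejection sampling. Such upper bounds do not transfer to SIR, which is the less accurate sampler. Kurennoy et al. give a lower bound on the total KL improvement over the proposal that holds for both methods. We bound each individual improvement in terms of the remaining error.

**Sampling under a budget.** Block & Polyanskiy (2023) use truncated targets to analyze approximate rejection sampling. Verine et al. (2024) show that a clipped target minimizes every $f$-divergence at a given acceptance rate. That target is our benchmark.

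## 3 PRELIMINARIES

### 3.1 SAMPLING AND FIDELITY

**Notation.** The proposal $q$ is a probability distribution on a measurable space $\Omega$. The weight $\rho:\Omega\to(0,\infty)$ is measurable, with $\mathbb E_q[\rho]<\infty$. The normalized weight is $w=\rho/\mathbb E_q[\rho]$, and the target is $\pi=wq$. We set

$$M=\operatorname*{ess\,sup}w,\qquad \Lambda=\mathbb E_\pi[(w-1)_+].$$

Both may be infinite, and $\Lambda\le\mathbb E_q[w^2]\le1+\Lambda$. We assume that $w$ is not almost surely constant, since SIR is otherwise exact. Thus $M>1$ and $\Lambda>0$.

**SIR.** The sampler draws $N$ independent candidates from $q$ and returns one with probability proportional to its weight. Its output distribution is $\mu_N$, and $\mathsf{TV}_N=\mathsf{TV}(\mu_N,\pi)$.

**Divergences.** For any convex $\varphi:(0,\infty)\to\mathbb R$ with $\varphi(1)=0$, extended by $\varphi(0)=\varphi(0+)$, we write

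$$D(\mu)=\mathbb E_\pi\big[\varphi(d\mu/d\pi)\big]\in[0,\infty].$$

This class includes TV, KL in both directions, $\chi^2$ and squared Hellinger distance.

**Power sampling.** For a language model $p$ with finite vocabulary and bounded response length, and for $\alpha>1$, the power distribution is $\pi_\alpha(y)\propto p(y)^\alpha$. Token sampling at temperature $1/\alpha$ gives the proposal $q_\alpha^{\mathsf{tok}}$, with weight

$$\rho(y)=\prod_t z_\alpha(y_{<t}),\qquad z_\alpha(u)=\sum_v p(v|u)^\alpha\le1.$$

Immediate stopping is the event $\mathcal E$ that the first token is an end-of-sequence (EOS) token.

### 3.2 SAMPLING BUDGETS

For real $K>1$, a probability distribution $\nu$ has *budget $K$* if $\nu\le Kq$. For integer $K$, this includes the output of any rule that selects one of $K$ draws from $q$, even with full knowledge of $\pi$. It also includes the output of any rejection sampler with acceptance rate at least $1/K$.

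The *clipped target* with budget $K$ is

$$\nu_K=\min(s_Kw,K)\,q,$$

where $s_K\geq1$ makes the total mass one. This scale exists and is unique, since $s\mapsto\mathbb E_q[\min(sw,K)]$ rises continuously from $0$ to $K$ and is strictly increasing while below $K$. If $K\ge M$, then $\nu_K=\pi$.

## 4 MOTIVATION: WHEN A CANDIDATE HELPS LEAST

A model that rarely stops immediately shows how strong a general bound can be.

Fix $K>1$ and $0<\varepsilon<1/K$, and put $m=(1-K\varepsilon)/(1-\varepsilon)$. The first token is either EOS or a single continuing token, with probabilities chosen so that $q_\alpha^{\mathsf{tok}}(\mathcal E)=\varepsilon$. The continuing token is followed by a token distribution with $z_\alpha=m/K$, and then by EOS. Such a distribution exists on a sufficiently large vocabulary.

The normalized weight is $K$ on $\mathcal E$ and $m<1$ elsewhere. Hence $M=K$ and $\Lambda=\varepsilon K(K-1)$. If $R$ is the total weight of $N-1$ candidates, then

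$$\mathsf{TV}_N=\pi(\mathcal E)-\mu_N(\mathcal E)=K\varepsilon\Big(1-\mathbb E\frac{N}{K+R}\Big).$$

As $\varepsilon\to0$, we have $R\to N-1$ in probability. Bounded convergence gives

$$\frac{\Lambda}{\mathsf{TV}_N}\longrightarrow N+K-1,\qquad \frac{\mathsf{TV}_{N+1}}{\mathsf{TV}_N}\longrightarrow1-\frac1{N+K}.\tag{1}$$

In this family, $\chi^2(\mu_N\|\pi)=\mathsf{TV}_N^2/\{K\varepsilon(1-K\varepsilon)\}$, so the ratio of consecutive $\chi^2$ errors tends to the square of the second limit.

**Takeaway 1.** Even when the target has budget $K$, a candidate may remove only about $1/(N+K)$ of the error.

## 5 SAMPLING FIDELITY: THE GAIN FROM EACH CANDIDATE

We now show that no instance improves more slowly than this example. Appendix A contains the proofs.

### 5.1 ONE MORE CANDIDATE, A GUARANTEED GAIN

**Theorem 1 (Sharp contraction).** *Let $N\ge1$, $K>1$ and $\delta=1/(N+K)$. For every $f$-divergence $D$ and every probability distribution $\nu\le Kq$,*

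$$D(\mu_{N+1})\;\le\;D\big((1-\delta)\mu_N+\delta\nu_K\big)\;\le\;(1-\delta)D(\mu_N)+\delta D(\nu).\tag{2}$$

*For each $N$ and $K$, no larger $\delta$ makes the inequality between the outer terms valid on all instances, even for TV and power sampling on finite response trees.*

When the divergences are finite, the theorem gives

$$D(\mu_N)-D(\mu_{N+1})\ge\frac{D(\mu_N)-D(\nu)}{N+K}.$$

SIR takes neither $K$ nor $\nu$ as input, so the right side can be maximized over both. A rare response with an enormous weight therefore need not spoil the guarantee, because $\nu$ may neglect it.

**Corollary 2 (Many candidates).**

*(a) For $1\le n<N$ and $\nu\le Kq$, put $\theta=(n+K-1)/(N+K-1)$. Then*

$$D(\mu_N)\le D\big(\theta\mu_n+(1-\theta)\nu_K\big)\le\theta D(\mu_n)+(1-\theta)D(\nu).$$

*(b) If $M<\infty$, both of the following sequences are nonincreasing in $N$:*

$$(N+M-1)\,\mathsf{TV}_N,\qquad (N+M-1)^2\,\chi^2(\mu_N\|\pi).$$

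*(c) If $0<D(\mu_N)<\infty$, then $D(\mu_{N+1})<D(\mu_N)$, and $D(\mu_n)\to0$ as $n\to\infty$. For TV, this hypothesis holds at every $N$.*

Part (c) recovers the main theorem of Anonymous (2026). Part (b) shows that the TV error remains monotone after multiplication by a factor linear in $N$. By Section 4, the offset $M-1$ cannot be reduced in either sequence.

Table 1 applies part (b) to the response tree of Anonymous (2026), for which $M=832/97$.

*Table 1: Exact errors from Table 2 of Anonymous (2026), and our bound computed from the exact error in the preceding column.*

| $N$ | 1 | 4 | 8 | 16 | 64 | 256 |
|---|---|---|---|---|---|---|
| Exact TV | 0.437 | 0.315 | 0.220 | 0.130 | 0.033 | 0.008 |
| Upper bound | n/a | 0.324 | 0.234 | 0.146 | 0.043 | 0.009 |

### 5.2 WHEN ONLY A SECOND MOMENT IS BOUNDED

A bound on $\mathbb E_q[w^2]$ cannot by itself keep $\mathsf{TV}_{N+1}/\mathsf{TV}_N$ away from one: take $K$ large and then $\varepsilon$ small in Section 4. It does control the reciprocal error.

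**Theorem 3 (Growth of the reciprocal error).** *If $\mathbb E_q[w^2]<\infty$, then for every $N\ge1$,*

$$\frac1{\mathsf{TV}_{N+1}}\ge\frac1{\mathsf{TV}_N}+\frac1\Lambda.$$

*For each $N$, the term $1/\Lambda$ cannot be replaced by $c/\Lambda$ with a constant $c>1$.*

The sharpness statements above concern worst cases. The relative gain $1/(N+M)$ is also asymptotically exact on each fixed finite instance.

**Proposition 4.** *If $\Omega$ is finite, then $(N+M)(1-\mathsf{TV}_{N+1}/\mathsf{TV}_N)\to1$ as $N\to\infty$.*

### 5.3 A CONCRETE CONSEQUENCE: HOW FAST FAILURES GROW

Anonymous (2026) shows that a failure becomes more frequent when its conditional probability increases with the weight. Under the same condition, we obtain a minimum speed.

**Corollary 5 (Growth of failures).** *Suppose that $q(\mathcal F\mid w)$ is a nondecreasing function of $w$. Then, for every $N\ge1$ and $K>1$,*

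$$\mu_{N+1}(\mathcal F)-\mu_N(\mathcal F)\ge\frac{\nu_K(\mathcal F)-\mu_N(\mathcal F)}{N+K}.$$

*In particular, for power sampling with $q=q_\alpha^{\mathsf{tok}}$ and $q(\mathcal E)>0$,*

$$\mu_{N+1}(\mathcal E)-\mu_N(\mathcal E)\ge\frac{\pi_\alpha(\mathcal E)-\mu_N(\mathcal E)}{N+\pi_\alpha(\mathcal E)/q(\mathcal E)}.$$

The last bound involves only stopping probabilities, and (1) shows that it is sharp.

**Takeaway 2.** Each candidate brings a guaranteed gain in fidelity, and the same coefficient governs the growth of failures favored by the weights.

## 6 THE GUARANTEE DOES NOT EXTEND TO POWER-SMC

Power-SMC extends $N$ particles by token sampling and multiplies each weight by $z_\alpha(y_{<t})$ at step $t$ (Azizi et al., 2026). Let $\bar w_i$ be the normalized weights. When $\mathrm{ESS}=1/\sum_i\bar w_i^2$ falls below $N/2$, the algorithm resamples, giving particle $i$ an expected $N\bar w_i$ offspring, and resets the weights. It selects the output according to the final weights.

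Anonymous (2026) leaves the effect of this resampling on fidelity to future work. A small example shows that even monotonicity can fail.

**Proposition 6.** *There is a model with responses of length four for which Power-SMC at $\alpha=2$ is exact with one or two particles and has TV error at least $1/8$ with three.*

The model has two branches that make the same random choice at different times. Resampling penalizes the branch that makes it first.

**Takeaway 3.** With resampling during generation, an additional particle can reduce fidelity.

## 7 CONCLUSION

We determined the optimal guaranteed gain from one more SIR candidate. It is a fraction $1/(N+K)$ of the excess error over any distribution with budget $K$, simultaneously for all budgets and all $f$-divergences. A second sharp inequality controls the reciprocal TV error. Open questions include the best contraction factor for KL divergence specifically, and conditions under which Power-SMC improves monotonically.

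## REFERENCES

S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3), 2017.

Anonymous. The irony of power sampling: Sampling better, failing more. Submission to ICLR 2027, 2026.

S. Azizi, E. Baghaei Potraghloo, M. Ahmadi, S. Kundu, and M. Pedram. Power-SMC: Low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273, 2026.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

A. Karan and Y. Du. Reasoning with sampling: Your base model is smarter than you think. *ICLR*, 2026.

A. Kurennoy, R. Yarullin, and F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

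F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 52(10), 2006.

S. Shin, J. Pang, and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

Ø. Skare, E. Bølviken, and L. Holden. Improved sampling-importance resampling and reduced bias importance sampling. *Scandinavian Journal of Statistics*, 30(4), 2003.

C. M. Verdun, A. Oesterling, H. Lakkaraju, and F. P. Calmon. Soft best-of-$n$ sampling for model alignment. arXiv:2505.03156, 2025.

A. Verine, M. S. Pydi, B. Negrevergne, and Y. Chevaleyre. Optimal budgeted rejection sampling for generative models. *AISTATS*, 2024.

## A PROOFS

### A.1 FROM WEIGHT TAILS TO DIVERGENCES

This subsection collects known tools, with proofs in the generality that we need.

**The output density.** Rescaling the weights does not change SIR. Fix $s>0$ and regard $W=sw$ as a random variable under $q$. Let $R$ be a sum of $N-1$ independent copies of $W$, with $R=0$ if $N=1$. Define

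$$r(u)=\mathbb E\Big[\frac N{u+R}\Big],\qquad u>0.$$

Symmetry among the candidates gives

$$d\mu_N/dq=Wr(W),\qquad d\mu_N/d\pi=s\,r(W).\tag{3}$$

The function $r$ is continuous and strictly decreases to zero. The function $ur(u)$ is nondecreasing and at most $N$. In particular, $\mu_N\le Nq$. Also $\mathsf{TV}_N>0$, because $W$ is not constant.

**The increment.** Fix $b>0$, and put

$$H=\{W>b\},\qquad L=\{W\le b\},\qquad \Delta=\mu_{N+1}(H)-\mu_N(H).$$

For candidate weights $W_i$, write $f_i=\mathbf 1\{W_i>b\}$, $S_n=\sum_{i\le n}W_i$ and $F_n=\sum_{i\le n}W_if_i/S_n$. Then $\mu_n(H)=\mathbb E[F_n]$, and

$$F_{N+1}-F_N=\sum_{i\le N}\frac{W_iW_{N+1}(f_{N+1}-f_i)}{S_NS_{N+1}}.$$

The $N$ summands have equal expectations. A summand vanishes unless exactly one of its two weights exceeds $b$. Exchanging the two weights in the negative case gives

$$\Delta=N\,\mathbb E\left[\mathbf 1\{A\le b<B\}\,\frac{AB}{R+A+B}\Big(\frac1{R+A}-\frac1{R+B}\Big)\right]\ge0,\tag{4}$$

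where $A,B$ are copies of $W$ and $A,B,R$ are independent. This is the pairing identity of Anonymous (2026, Appendix A.1), specialized to a tail event.

**Lemma 7 (Comparison).** *Let $\lambda\ll\pi$ be a probability distribution.*

*(i) If $\mu_N(w>a)\ge\lambda(w>a)$ for all $a>0$, then $D(\mu_N)\le D(\lambda)$.*

*(ii) If $\lambda\le Kq$, then $D(\nu_K)\le D(\lambda)$.*

Part (i) is the ordering principle used by Anonymous (2026) and Kurennoy et al. (2026). Part (ii) is due to Verine et al. (2024).

*Proof.* For $c>0$, define

$$h_c(\mu)=\mathbb E_\pi\big[(d\mu/d\pi-c)_+\big]=\sup_U\{\mu(U)-c\pi(U)\}=1-c+\mathbb E_\pi\big[(c-d\mu/d\pi)_+\big].$$

Let $\varphi''$ be the nonnegative second derivative measure of $\varphi$. For $u\ge0$,

$$\varphi(u)=\varphi'_-(1)(u-1)+\int_{(0,1)}(c-u)_+\,\varphi''(dc)+\int_{[1,\infty)}(u-c)_+\,\varphi''(dc).$$

Tonelli's theorem gives the standard representation (see Liese & Vajda, 2006)

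$$D(\mu)=\int_{(0,\infty)}\{h_c(\mu)-(1-c)_+\}\,\varphi''(dc),\tag{5}$$

whose integrand is nonnegative. It therefore suffices to compare $h_c$ for each $c$.

For (i), equation (3) shows that $U=\{d\mu_N/d\pi>c\}$ has the form $\{w<a\}$. Letting thresholds increase to $a$ in the hypothesis gives $\mu_N(U)\le\lambda(U)$. Hence $h_c(\mu_N)=\mu_N(U)-c\pi(U)\le h_c(\lambda)$.

For (ii), we have $d\nu_K/d\pi=\min(s_K,K/w)$. If $c\ge s_K$, then $h_c(\nu_K)=0$. If $c<s_K$, then

$$(c-d\nu_K/d\pi)_+=(c-K/w)_+\le(c-d\lambda/d\pi)_+.$$

In both cases, $h_c(\nu_K)\le h_c(\lambda)$. □

### A.2 THE MOVEMENT OF A WEIGHT TAIL

**Lemma 8.** *For $N\ge1$, $K>1$, $a>0$ and $H=\{w>a\}$,*

$$(N+K)\{\mu_{N+1}(H)-\mu_N(H)\}\ge\nu_K(H)-\mu_N(H).$$

The denominator $R+A+B$ in (4) can be far larger than $N+K$, even after $B$ is clipped, because $R$ contains unclipped weights. The proof shows that the resulting loss is paid for by a surplus in the numerator. Both are measured by one quantity, called $d$ below.

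We use Chebyshev's association inequality twice: for a real random variable $X$, a bounded nonincreasing $f$ and a nondecreasing $g$ with $g(X)$ integrable, $\mathbb E[f(X)g(X)]\le\mathbb E[f(X)]\,\mathbb E[g(X)]$.

*Proof.* Use the notation of Appendix A.1 with $s=s_K$ and $b=s_Ka$. Put $V=\min(W,K)$, so that $\nu_K=Vq$. We first assume that $b\le K$, which gives $V=W$ on $L$.

**Step 1: Clipping one candidate.** Let $C=\min(B,K)$ and $I=\mathbf 1\{A\le b<B\}$. When $I=1$, we have $A\le b\le C\le B$. The two functions

$$x\mapsto\frac{x}{R+A+x},\qquad x\mapsto\frac1{R+A}-\frac1{R+x}$$

are nonnegative and nondecreasing on $[A,\infty)$. Thus (4) implies

$$\Delta\ge\mathbb E[G/S],\qquad G=NIAC\Big(\frac1{R+A}-\frac1{R+C}\Big),\qquad S=R+A+C.\tag{6}$$

Direct calculation gives

$$GS=NIAC\Big(\frac C{R+A}-\frac A{R+C}\Big).\tag{7}$$

Hence $0\le G\le NK$ and $0\le GS\le NK^2$, so the expectations below are finite.

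**Step 2: The numerator.** Define

$$d=1-\mathbb E[Vr(V)].$$

By (3), $d=\mathbb E[Wr(W)-Vr(V)]$. The integrand is nonnegative because $ur(u)$ is nondecreasing, and it vanishes on $L$. Therefore $d\ge0$ and $\mathbb E[Vr(V)\mathbf 1_H]=\mu_N(H)-d$.

Averaging over $R$ and using the independence of $A$ and $B$, we obtain

$$\begin{aligned}\mathbb E[G]&=\mathbb E\big[IAC\{r(A)-r(C)\}\big]\\&=\mu_N(L)\nu_K(H)-\nu_K(L)\{\mu_N(H)-d\}\\&=\nu_K(H)-\mu_N(H)+\nu_K(L)\,d.\end{aligned}\tag{8}$$

**Step 3: The denominator.** We have

$$G\,(R+A-N)=IAC(C-A)\cdot\frac N{R+C}\cdot\Big(1-\frac N{R+A}\Big).$$

Condition on $A$ and $B$. The first factor is then a nonnegative constant, the second is decreasing in $R$, and the third is increasing in $R$. All three are bounded. The association inequality gives

$$\mathbb E[G\,(R+A-N)]\le\mathbb E\big[IAC(C-A)\,r(C)\{1-r(A)\}\big].\tag{9}$$

Now fix $B>b$, so that $C=v$ for some $v\in[b,K]$. On the right of (9), the factors involving $A$ have expectation

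$$J(v)=\mathbb E_{\nu_K}\big[\mathbf 1\{W\le b\}(v-W)\,\{1-r(V)\}\big].$$

The function $\mathbf 1\{W\le b\}(v-W)$ is nonincreasing in $W$ and lies between $0$ and $K\mathbf 1_L$. The function $1-r(V)$ is nondecreasing in $W$. It is $\nu_K$-integrable because $Vr(V)\le N$, and its mean under $\nu_K$ is $d$. The association inequality under $\nu_K$ therefore gives $J(v)\le K\nu_K(L)d$.

The remaining factor in (9) is nonnegative and satisfies

$$\mathbb E[\mathbf 1\{B>b\}\,Cr(C)]\le\mathbb E[Vr(V)]\le1.$$

Since $C\le K$, we conclude that

$$\mathbb E[G\,(S-N-K)]\le\mathbb E[G\,(R+A-N)]\le K\nu_K(L)\,d.\tag{10}$$

**Step 4: Combining the estimates.** The inequality $x+1/x\ge2$ for $x>0$ gives

$$\frac{N+K}S\ge1-\frac{S-N-K}{N+K}.$$

Multiply by $G$, take expectations, and apply (6), (8) and (10):

$$(N+K)\Delta\ge\nu_K(H)-\mu_N(H)+\Big(1-\frac K{N+K}\Big)\nu_K(L)\,d.$$

The last term is nonnegative. This proves the lemma whenever $s_Ka\le K$.

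**Step 5: Thresholds above the clipping level.** Suppose that $b>K$, so that $\nu_K(H)=Kq(H)$. Set

$$K'=\frac a{\mathbb E_q[\min(w,a)]}=\frac b{\mathbb E[\min(W,b)]}.$$

The pointwise inequality $\min(W,b)/b\le\min(W,K)/K$ gives $K'\ge K$. Moreover, $s_{K'}=1/\mathbb E_q[\min(w,a)]$, since this scale gives total mass one. Thus $s_{K'}a=K'$ and $\nu_{K'}(H)=K'q(H)$.

Consider the affine function

$$\ell(k)=(N+k)\Delta+\mu_N(H)-kq(H).$$

Steps 1–4, applied with budget $K'$, show that $\ell(K')\ge0$. Equation (4) shows that $\ell(0)\ge0$. Hence $\ell(K)\ge0$, which is the claim. □

### A.3 CONTRACTION AND ITS CONSEQUENCES

**Proof of Theorem 1.** By Lemma 8, every event $\{w>a\}$ has at least as much mass under $\mu_{N+1}$ as under $(1-\delta)\mu_N+\delta\nu_K$. Lemma 7(i) gives the first inequality in (2). Convexity of $D$ and Lemma 7(ii) give the second.

For optimality, take the model of Section 4 with $\nu=\pi$. A coefficient $\delta'>\delta$ would imply $\mathsf{TV}_{N+1}\le(1-\delta')\mathsf{TV}_N$. This contradicts (1) for small $\varepsilon$. □

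**Proof of Corollary 2.** For (a), fix $a>0$ and put $x_j=\nu_K(w>a)-\mu_j(w>a)$. Lemma 8 states that

$$(j+K)x_{j+1}\le(j+K-1)x_j,$$

whatever the sign of $x_j$. Hence $x_N\le\theta x_n$. Apply Lemma 7 and convexity as in the preceding proof.

For (b), take $K=M$, so that $\nu_K=\pi$. Replacing $\mu_n$ by $\theta\mu_n+(1-\theta)\pi$ multiplies TV by $\theta$ and $\chi^2$ by $\theta^2$.

For (c), we first show that $D(\nu_K)\to0$ as $K\to\infty$. For each $s>1$, we have $\mathbb E_q[\min(sw,K)]\to s>1$, so $s_K\to1$. Therefore $d\nu_K/d\pi\to1$ pointwise, and in $L^1(\pi)$ by Scheffé's lemma. The integrand in (5) for $\nu_K$ thus tends to zero.

For $K>N$, we have $\mu_N\le Kq$. The proof of Lemma 7(ii) then bounds this integrand by the one for $\mu_N$, which is integrable. Dominated convergence gives $D(\nu_K)\to0$.

Choosing $K$ with $D(\nu_K)<D(\mu_N)$ in Theorem 1 proves strict decrease. Part (a) gives $\limsup_nD(\mu_n)\le D(\nu_K)$ for every $K$, which proves convergence. Positivity of $\mathsf{TV}_N$ follows from (3). □

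**Proof of Corollary 5.** Write $g(w)=q(\mathcal F\mid w)$. If $d\lambda/dq$ is a function of $w$, then

$$\lambda(\mathcal F)=\int_0^1\lambda(g(w)>t)\,dt.$$

This applies to $\mu_N$, $\mu_{N+1}$ and $\nu_K$. Each event in the integral is trivial or has the form $\{w>a\}$ or $\{w\ge a\}$. Lemma 8 extends to the last form by a limit of thresholds. Integrating over $t$ proves the first claim.

For immediate stopping, we follow Anonymous (2026) in noting that $\rho\le z_\alpha(\varnothing)$, with equality on $\mathcal E$. Thus $g$ vanishes below the largest weight, and $M=\pi_\alpha(\mathcal E)/q(\mathcal E)$. Take $K=M$. □

### A.4 THE RECIPROCAL ERROR

Use the scale $s=1$. For $a>0$, put $H=\{w>a\}$, $L=H^c$ and $e_N(a)=\pi(H)-\mu_N(H)$. By (3), the set $\{d\mu_N/d\pi<1\}$ is a weight tail. Hence

$$\mathsf{TV}_N=\sup_{a>0}e_N(a).\tag{11}$$

Define $G$ and $S$ as in (6), now with $b=a$ and $C=B$. Equations (3) and (4) give

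$$\mathbb E[G]=\mu_N(L)\pi(H)-\pi(L)\mu_N(H)=e_N(a),\qquad \mathbb E[G/S]=e_N(a)-e_{N+1}(a).\tag{12}$$

In particular, $e_N(a)\ge0$.

**Proof of Theorem 3.** Identity (7) gives

$$\mathbb E[GS]=\mu_N(L)\,\mathbb E_\pi[w\mathbf 1_H]-\mu_N(H)\,\mathbb E_\pi[w\mathbf 1_L].$$

Both terms are finite because $\mathbb E_\pi[w]=\mathbb E_q[w^2]$. Subtracting the first identity in (12) yields

$$\mathbb E[GS]-e_N(a)=\mu_N(L)\,\mathbb E_\pi[(w-1)\mathbf 1_H]+\mu_N(H)\,\mathbb E_\pi[(1-w)\mathbf 1_L].$$

The first expectation on the right is at most $\Lambda$. So is the second, because $\mathbb E_\pi[w]\ge1$ implies $\mathbb E_\pi[(1-w)_+]\le\Lambda$. Therefore $\mathbb E[GS]\le e_N(a)+\Lambda$.

By Cauchy–Schwarz and (12),

$$e_N(a)^2\le\mathbb E[G/S]\,\mathbb E[GS]\le\{e_N(a)-e_{N+1}(a)\}\{e_N(a)+\Lambda\}.$$

Rearranging, and using that $x\mapsto\Lambda x/(\Lambda+x)$ is increasing on $[0,\infty)$, we get

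$$e_{N+1}(a)\le\frac{\Lambda e_N(a)}{\Lambda+e_N(a)}\le\frac{\Lambda\,\mathsf{TV}_N}{\Lambda+\mathsf{TV}_N}.$$

Take the supremum over $a$ and invert. For optimality, (1) gives $\Lambda/\mathsf{TV}_{N+1}-\Lambda/\mathsf{TV}_N\to1$ as $\varepsilon\to0$. □

**Proof of Proposition 4.** Fix $a$ with $0<q(w>a)<1$. The weights are bounded above and away from zero, and $R/N\to1$ in probability. By bounded convergence, both $N\,\mathbb E[G]$ and $N^2\,\mathbb E[G/S]$ converge to

$$\mathbb E[\mathbf 1\{A\le a<B\}\,AB(B-A)]>0.$$

Equation (12) now gives $N\{1-e_{N+1}(a)/e_N(a)\}\to1$.

There are only finitely many nontrivial weight tails. By (11), $\mathsf{TV}_{N+1}/\mathsf{TV}_N$ lies between the smallest and largest of their ratios $e_{N+1}(a)/e_N(a)$. The claim follows because $(N+M)/N\to1$. □

### A.5 THE POWER-SMC EXAMPLE

**Proof of Proposition 6.** The first token chooses a left or right branch with equal probability. The left branch emits a forced token, then one of 16 equally likely tokens, then EOS. The right branch emits one of 16 equally likely tokens, then a forced token, then EOS. The distributions $p$, $q_2^{\mathsf{tok}}$ and $\pi_2$ are all uniform on the 32 responses.

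The weight increments at steps two and three are $(1,1/16)$ on the left and $(1/16,1)$ on the right. At steps one and four, the branches have equal increments. Without resampling, all weights are therefore equal from step three onward, and the output is a uniformly chosen particle.

For $N\le2$, resampling never occurs, since $\mathrm{ESS}\ge1\ge N/2$. The output is exact.

For $N=3$, consider the weights after step two. If all particles share a branch, the ESS is $3$. If exactly two are on the left, it exceeds $2$. If exactly one is on the left, the weights are proportional to $(16,1,1)$ and the ESS is $324/258<3/2$. Resampling thus occurs only in this last case, which has probability $3/8$.

In that case, the expected number of offspring on the right is $3\cdot2/18=1/3$. By Markov's inequality, all offspring lie on the left with probability at least $2/3$. A uniform choice among the original particles would have selected the left branch with probability $1/3$. The overall probability of a left output is therefore at least

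$$\frac12+\frac38\Big(\frac23-\frac13\Big)=\frac58.$$

Its target probability is $1/2$, so the TV error is at least $1/8$. □
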